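Claude

*Autonomous unpublished manuscript*

UDC 519.21

MSC 90C15, 60G10, 60F15

# ON THE EXACT MIXING CONDITION FOR STOCHASTIC PROGRAMMING WITH NONSTATIONARY OBSERVATIONS OF STATIONARY NOISE

**ABSTRACT.** Convex stochastic programming problems on an interval are studied. The noise is a strictly stationary, strongly mixing sequence, and the observed functions may depend on time. The limiting criterion has a sharp interior minimum, at which the expected empirical one-sided derivatives converge to those of the criterion. Let $a(n)$ bound the mixing coefficients, and let an integrable function $H$ bound the tails of the observed derivatives. We prove that the empirical solution is almost surely eventually exact in every such problem if and only if
$$\int_1^\infty\inf_{n\ge2}\{a(n)+H(z)\ln n\}\,dz<\infty .$$
Uniformly bounded derivatives therefore need no mixing rate. For uniformly bounded moments of order $p>1$ the exact condition is $\sum n^{-1}(a(n)/\ln n)^{1-1/p}<\infty$, in both discrete and continuous time. If $a(n)=(1+\ln n)^{-\theta}$, this means $\theta>1/(p-1)$, while the known strong laws for general mixing sequences require $\theta>p/(p-1)$. For these rates we also find, in discrete time, the worst-case order of the tail of the last error time.

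**KEYWORDS:** stochastic programming, empirical means method, sharp minimum, strong mixing, strong law of large numbers.

## INTRODUCTION

The criterion of a decision problem under uncertainty is usually an expectation that cannot be computed. The empirical means method minimizes an average of observations in its place. If the problem is convex and its minimum is sharp, the method can give the exact solution from some random time onward. For independent observations this was shown in [1].

Knopov and Kasitskaya [2, Theorem 2] proved this property for time-dependent observations $h(i,x,\xi_i)$ of a stationary sequence. They assume $\alpha(n)=O(n^{-1-\varepsilon})$, and that the derivatives have uniformly bounded second moments and finite moments of a higher order. We determine how far such assumptions can be weakened.

The property follows from a strong law of large numbers for the derivatives. The closest results known to us concern general nonstationary sequences.

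- For bounded absolutely regular sequences, Berbee [3] found the sharp condition $\sum\beta(n)/n<\infty$.
- For bounded moments of order $p$, Shao [4] requires $\alpha(n)=O((\ln n)^{-\theta})$ with $\theta>p/(p-1)$.
- For tails bounded by an integrable $H$, Rio's condition [5] can be written as $\int_1^\infty\sum_n n^{-1}\min\{\alpha(n),H(z)\}\,dz<\infty$.

In the model of [2] the observations are nonstationary but the noise is stationary. We show that this changes the answer, even for arbitrary dependence on time. The critical exponent falls from $p/(p-1)$ to $1/(p-1)$, and uniformly bounded observations need no rate. A Poisson example shows that our conditions are necessary for the conclusion to hold throughout the corresponding classes of problems.

The proof uses Bradley's observation [6] that strong mixing amounts to $\rho$-mixing outside small sets, and adapts Ibragimov's splitting argument for $\rho$-mixing variances [7]. The exceptional sets can be taken as shifts of one event. The maximal ergodic inequality then controls them on all time scales at once.

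## 1. THE STRONG LAW FOR NONSTATIONARY OBSERVATIONS OF A STATIONARY SEQUENCE

Let $\xi=\{\xi_i,\ i\in\mathbb Z\}$ be strictly stationary, with values in a measurable space. Put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\qquad \alpha(n)=\alpha\big(\sigma(\xi_i,i\le0),\,\sigma(\xi_i,i\ge n)\big).$$
A *rate* is a nonincreasing function $a:\mathbb N\to[0,1]$ tending to zero. A *tail bound* is a nonincreasing integrable function $H:[1,\infty)\to[0,1]$. *Observations* are variables $Z_i=g_i(\xi_i)$, $i\ge1$, with arbitrary measurable real functions $g_i$. We write
$$\Delta_n(Z)=\frac1n\sum_{i=1}^n(Z_i-EZ_i),\qquad H_r=H(2^r).$$

**Theorem 1.** *Let a rate $a$ and a tail bound $H$ satisfy*
$$\int_1^\infty\inf_{n\ge2}\{a(n)+H(z)\ln n\}\,dz<\infty. \tag{1}$$
*If $\alpha\le a$ and the observations satisfy $P(|Z_i|>z)\le H(z)$ for all $i$ and all $z\ge1$, then $\Delta_n(Z)\to0$ almost surely.*

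If $H$ vanishes from some point on, (1) holds for every rate.

Stationarity of the noise is essential. Take independent variables $\zeta_k\in\{0,1\}$ with $E\zeta_k=1/k$, and put $Z_i=\zeta_k$ for $2^{k-1}\le i<2^k$. This sequence has mixing coefficients $O(1/\ln n)$. The strong law fails for it because $\zeta_k=1$ infinitely often.

The proof takes five lemmas and two standard facts. For bounded $f$ and $g$, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively,
$$|\operatorname{Cov}(f,g)|\le4\alpha(\mathcal A,\mathcal B)\|f\|_\infty\|g\|_\infty. \tag{2}$$
For a stationary sequence $U_i\ge0$, the maximal ergodic inequality states that
$$P\Big\{\sup_n\frac1n\sum_{i=1}^nU_i>\delta\Big\}\le\frac{EU_1}{\delta}. \tag{3}$$

The first lemma is a direct consequence of Grothendieck's theorem. It expresses the idea of [6] in quantitative form.

**Lemma 1.** *Let $\alpha(\mathcal A,\mathcal B)\le\eta$. There are an $\mathcal A$-measurable $u\ge0$ and a $\mathcal B$-measurable $v\ge0$, with $Eu\le1$ and $Ev\le1$, such that for all $f,g$ as in (2)*
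$$|\operatorname{Cov}(f,g)|\le8\eta\,(Euf^2)^{1/2}(Evg^2)^{1/2}.$$

*Proof.* Grothendieck's theorem [8, Theorem 2.1] states that a bounded bilinear form $\Phi$ on a product of two real $C(K)$-spaces satisfies
$$|\Phi(f,g)|\le2\|\Phi\|\,\varphi(f^2)^{1/2}\psi(g^2)^{1/2}$$
for some positive linear functionals $\varphi,\psi$ of norm one. The algebras $L^\infty(\mathcal A)$ and $L^\infty(\mathcal B)$ are such spaces. Take $\Phi=\operatorname{Cov}$, whose norm is at most $4\eta$ by (2).

By the Yosida–Hewitt decomposition [9], $\varphi(f)=Euf+\varphi_0(f)$, where $u\ge0$, $\varphi_0\ge0$, and $\varphi_0(1_{A_j})=0$ for some $A_j\in\mathcal A$ with $P(A_j)\to1$. Thus $Eu\le1$ and $\varphi(f^21_{A_j})\le Euf^2$. Obtain $v$ and sets $A_j'\in\mathcal B$ from $\psi$ in the same way. Apply the inequality to $f1_{A_j}$ and $g1_{A_j'}$, and let $j\to\infty$. $\square$

We call events $B_i$ *shifts of one event* if $B_i=\{(\xi_{i+j})_{j\in\mathbb Z}\in B\}$ for a fixed measurable set $B$.

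**Lemma 2.** *Let $\alpha(1)\le\eta$. There are shifts $B_i$ of one event, with $P(B_i)\le288\eta$, that have the following property. For any observations $Y_i\in[0,1]$ with $EY_i\le\mu$, and any finite interval $I\subset\mathbb N$, there is a $\sigma(\xi_i,i\in I)$-measurable variable $V_I$ such that*
$$0\le V_I\le\sum_{i\in I}Y_i\le V_I+18\mu|I|+18\sum_{i\in I}1_{B_i},\qquad EV_I^2\le\mu|I|^{3/2}.$$

*Proof.* Apply Lemma 1 to $\sigma(\xi_i,i\le0)$ and $\sigma(\xi_i,i\ge1)$. Let $u_t,v_t$ be the shifts of $u,v$ by $t$. For $j\ge1$ put
$$u_{t,j}=144\eta\,E(u_t\mid\xi_{t-j+1},\dots,\xi_t),\qquad v_{t,j}=144\eta\,E(v_t\mid\xi_{t+1},\dots,\xi_{t+j}),$$
using shifts of the versions chosen for $t=0$. These are nonnegative martingales in $j$. By Doob's inequality, the event
$$B_t=\Big\{\sup_j\max(u_{t,j},v_{t,j})>1\Big\}$$
has probability at most $288\eta$.

Call a point $t\in I$ *bad for $I$* if $u_{t,j}>1$ for some $j$ with $t-j+1\in I$, or $v_{t,j}>1$ for some $j$ with $t+j\in I$. Let $N_I$ be the number of such points, and put
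$$V_I=\Big(\sum_{i\in I}Y_i-18\mu|I|-18N_I\Big)^+.$$
This variable has the required measurability, and $N_I\le\sum_{i\in I}1_{B_i}$. It remains to prove the moment bound. Markov's inequality gives, for every $I$,
$$P(V_I>0)\le1/18. \tag{4}$$

We use induction on $n=|I|$. For $n=1$ the bound follows from $EY_i^2\le\mu$.

Let $n\ge2$. Each of the first $n-1$ points $t$ of $I$ cuts it into $J=I\cap(-\infty,t]$ and $J'=I\setminus J$. A point that is bad for $J$ or $J'$ is bad for $I$, so $V_I\le V_J+V_{J'}$. Put
$$f=V_J1\{u_{t,|J|}\le1\},\qquad g=V_{J'}1\{v_{t,|J'|}\le1\}.$$
If $t$ is not bad for $I$, then $V_I\le f+g$.

Conditioning on $(\xi_i)_{i\in J}$ gives $8\eta Eu_tf^2\le Ef^2/18$, and similarly for $g$. By (4) and the Cauchy–Schwarz inequality, $Ef\,Eg\le\|f\|_2\|g\|_2/18$. Lemma 1 therefore gives $Efg\le\|f\|_2\|g\|_2/9$, whence
$$E\big[V_I^2\,1\{t\text{ is not bad for }I\}\big]\le\tfrac{10}9\,(EV_J^2+EV_{J'}^2).$$

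On $\{V_I>0\}$ we have $N_I<n/18\le(n-1)/9$. Summing over the $n-1$ cuts and using the induction hypothesis, we get
$$\tfrac89(n-1)EV_I^2\le\tfrac{20}9\,\mu\sum_{j=1}^{n-1}j^{3/2}.$$
By convexity,
$$\frac1{n-1}\sum_{j=1}^{n-1}j^{3/2}\le\frac1{n-1}\int_{1/2}^{n-1/2}x^{3/2}dx\le\frac1n\int_0^nx^{3/2}dx=\tfrac25n^{3/2}.$$
Hence $EV_I^2\le\mu n^{3/2}$. $\square$

**Lemma 3.** *Let $\alpha(m)\le\eta$. There are shifts $B_i$ of one event, with $P(B_i)\le288\eta$, that have the following property. For any observations $Y_i\in[0,1]$ with $EY_i\le\mu$, and any positive integers $b,n$ such that $mb$ divides $n$,*
$$\sum_{i=1}^nY_i\le19\mu n+18\sum_{i=1}^n1_{B_i}+R+M, \tag{5}$$
*where $R,M\ge0$, $ER\le(\mu+4\eta)nb^{-1/4}$ and $EM^2\le\mu nmb^{1/2}$.*

*Proof.* First let $m=1$. Divide $\{1,\dots,n\}$ into consecutive intervals $I_j$ of length $b$, and put
$$W_j=\min(V_{I_j},b^{3/4}),\qquad \widehat W_j=E\big(W_j\mid\xi_i,\ i\le(j-1)b\big).$$
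We have $V_{I_j}\le W_j+b^{-3/4}V_{I_j}^2$ and $EW_j\le\mu b$. So Lemma 2 gives (5) with
$$R=\sum_j\big(b^{-3/4}V_{I_j}^2+|\widehat W_j-EW_j|\big),\qquad M=\Big|\sum_j(W_j-\widehat W_j)\Big|.$$
By (2),
$$E|\widehat W_j-EW_j|=\operatorname{Cov}\big(\operatorname{sign}(\widehat W_j-EW_j),W_j\big)\le4\eta b^{3/4}.$$
This yields the bound on $ER$. Orthogonality of martingale differences gives $EM^2\le\sum_jEW_j^2\le\mu nb^{1/2}$.

For general $m$, apply this to each residue class modulo $m$. The $m$ subsequences have the same stationary law, and their first mixing coefficient is at most $\eta$. Their exceptional events have the form $\{(\xi_{i+mj})_{j\in\mathbb Z}\in B\}$ with a single set $B$. Add the $m$ inequalities, and use Minkowski's inequality for $M$. $\square$

In the next two lemmas $\alpha\le a$ for a rate $a$, and $S$ is a positive integer. We put
$$e_S=a(2^{\lfloor S/2\rfloor})+2^{-S/8}.$$

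**Lemma 4.** *If the observations satisfy $|Z_i|\le L$, then for every $\delta>0$*
$$P\Big\{\sup_{n\ge2^S}|\Delta_n(Z)|>\delta\Big\}\le C(a,L,\delta)\,e_S.$$

*Proof.* After centering and scaling, assume that $EZ_i=0$, $|Z_i|\le1$ and $\delta\le1$. It is enough to consider large $S$.

Put $\mu=\delta/100$, and choose $\ell=2^d$ with $\ell^{-1}(1+8\sum_{j<\ell}a(j))\le\mu^2$. By (2), the variables
$$Y_j=\frac1\ell\Big|\sum_{i=(j-1)\ell+1}^{j\ell}Z_i\Big|$$
satisfy $EY_j\le\mu$. They are observations of the stationary sequence of $\ell$-blocks of $\xi$, whose mixing coefficients are also bounded by $a$.

Apply Lemma 3 with $m=2^{\lfloor S/2\rfloor}$, $n=2^s$ and $b=2^s/m$, for all $s\ge S-d$. The events $B_i$ do not depend on $s$. By (3) and Markov's inequality, we have $\sum_{j\le2^s}Y_j\le22\mu2^s$ for all these $s$, outside an event of probability at most
$$\frac{18\cdot288\,a(m)}\mu+\frac1\mu\sum_{s\ge S-d}\Big[5(m2^{-s})^{1/4}+(m2^{-s})^{1/2}\Big]\le Ce_S.$$

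Given $n\ge2^S$, choose $s$ with $2^{s-1}\ell<n\le2^s\ell$. Outside the exceptional event, $|\sum_{i\le n}Z_i|\le44\mu n+\ell$, which is at most $\delta n$ for large $S$. $\square$

**Lemma 5.** *Let the observations satisfy $P(|Z_i|>z)\le H(z)$ for $z\ge1$. Let $0<\delta\le1$, and let $K\ge0$ be an integer with $\sum_{r\ge K}2^rH_r\le\delta/100$. For any nondecreasing sequence of positive integers $k_r$ put*
$$Q=\sum_{r\ge K}2^r\Big[a(2^{k_r})+k_rH_r\,2^{-(S-r-k_r)^+/4}\Big].$$
*Then, with an absolute constant $C$,*
$$P\Big\{\sup_{n\ge2^S}|\Delta_n(Z)|>\delta\Big\}\le C(a,K,\delta)\,e_S+C\delta^{-2}Q. \tag{6}$$

*Proof.* Put $\varepsilon=\delta/100$. Write $Z_i=Z_i'+Z_i''$, where $Z_i'$ is the point of $[-2^K,2^K]$ nearest to $Z_i$. Lemma 4, with $\delta/2$ in place of $\delta$, handles $Z'$. For the remainder,
$$|Z_i''|=\sum_{r\ge K}2^rY_i^{(r)},\qquad Y_i^{(r)}=\min\{1,(2^{-r}|Z_i|-1)^+\},\qquad EY_i^{(r)}\le H_r.$$
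In particular $E|Z_i''|\le\varepsilon$. Put $T_{r,s}=2^{r-s}\sum_{i\le2^s}Y_i^{(r)}$. We show that
$$\sum_{r\ge K}T_{r,s}\le23\varepsilon\quad\text{for all }s\ge S, \tag{7}$$
outside an event of probability at most $C\varepsilon^{-2}Q$. This suffices, since (7) gives $|\Delta_n(Z'')|\le47\varepsilon<\delta/2$ for all $n\ge2^S$.

Divide the pairs $(r,s)$ with $r\ge K$ and $s\ge S$ into three groups.

*Group 1: $s\le r$.* All these terms vanish unless $|Z_i|>2^r$ for some $r\ge\max(K,S)$ and some $i\le2^r$. That event has probability at most $Q$.

*Group 2: $r<s\le r+k_r$.* For a given $r$ there are at most $k_r$ terms, and there are none unless $r+k_r\ge S$. Each has mean at most $2^rH_r$. So the sum of the whole group exceeds $\varepsilon$ with probability at most $Q/\varepsilon$.

*Group 3: $j:=s-r-k_r\ge1$.* Apply Lemma 3 with $m=2^{k_r}$, $b=2^j$, $n=2^s$, $\mu=H_r$ and $\eta=a(m)$. After multiplication by $2^{r-s}$, it gives
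$$T_{r,s}\le19\cdot2^rH_r+2^{-s}\sum_{i\le2^s}18\cdot2^r1_{B_i^{(r)}}+R_{r,s}+M_{r,s},$$
where
$$ER_{r,s}\le2^r\big(H_r+4a(2^{k_r})\big)2^{-j/4},\qquad EM_{r,s}^2\le2^rH_r2^{-j/2}.$$

We sum each of the four terms over $r$. The first terms sum to at most $19\varepsilon$.

The second terms sum to at most an average of the stationary sequence $U_i=18\sum_{r\ge K}2^r1_{B_i^{(r)}}$. Since $EU_i\le CQ$, inequality (3) bounds all these averages by $\varepsilon$ outside an event of probability $CQ/\varepsilon$.

For the third terms, $j\ge(S-r-k_r)^+$ implies $\sum_{r,s}ER_{r,s}\le CQ$.

For the fourth terms, note that when $s$ is fixed, different $r$ give different $j$, because $k_r$ is nondecreasing. The Cauchy–Schwarz inequality then gives
$$\sum_sE\Big(\sum_rM_{r,s}\Big)^2\le C\sum_{r,s}2^{j/4}EM_{r,s}^2\le CQ.$$

Hence the third and fourth sums are each at most $\varepsilon$ for all $s$, outside an event of probability $C\varepsilon^{-2}Q$. Together the three groups give (7). $\square$

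*Proof of Theorem 1.* Put
$$\Psi(u)=\inf_{k\ge1}\{a(2^k)+ku\},\qquad \kappa(u)=\min\{k\ge1:a(2^k)\le ku\},$$
where $\kappa$ is defined for $u>0$. Since $\lceil\log_2n\rceil\le3\ln n$ for $n\ge2$, the integrand in (1) lies between $\Psi(H(z))/3$ and $\Psi(H(z))$. Therefore
$$(1)\iff\int_1^\infty\Psi(H(z))\,dz<\infty\iff\sum_{r\ge0}2^r\Psi(H_r)<\infty. \tag{8}$$
For $1\le k<\kappa(u)$ we have $a(2^k)\ge a(2^{\kappa(u)-1})>(\kappa(u)-1)u$. Consequently
$$u\kappa(u)\le\Psi(u)\le a(2^{\kappa(u)})+u\kappa(u)\le2u\kappa(u). \tag{9}$$

If some $H_r$ is zero, Lemma 4 proves the theorem. Otherwise take $k_r=\kappa(H_r)$ in Lemma 5. By (9), $Q\le2\sum_{r\ge K}2^r\Psi(H_r)$. Let $S\to\infty$ and then $K\to\infty$ in (6). This gives $P\{\limsup_n|\Delta_n(Z)|>\delta\}=0$ for every $\delta\in(0,1]$. $\square$

## 2. STOCHASTIC OPTIMIZATION PROBLEM WITH A SHARP MINIMUM

Let $X$ be a compact interval with an interior point $x_0$. Let $h(i,x,y)$ be convex in $x$ and measurable in $y$. Consider the problem
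$$F_n(x)=\frac1n\sum_{i=1}^nh(i,x,\xi_i)\to\min,\qquad x\in X. \tag{10}$$
The derivatives at $x_0$ in the two directions are
$$D_i^\pm=\lim_{t\downarrow0}\frac{h(i,x_0\pm t,\xi_i)-h(i,x_0,\xi_i)}t.$$
We call the problem *sharp* if it meets the following conditions, which come from [2].

1. The limit $F(x)=\lim_n EF_n(x)$ exists and is finite on $X$, and $F(x)\ge F(x_0)+c|x-x_0|$ for some $c>0$.
2. The variables $D_i^\pm$ are integrable, and $n^{-1}\sum_{i\le n}ED_i^\pm$ converges to the corresponding directional derivative of $F$ at $x_0$.

The *last error time* is
$$n_0=\sup\{n:\operatorname{argmin}F_n\ne\{x_0\}\},\qquad\sup\emptyset=0.$$
Both directional derivatives of $F$ at $x_0$ are at least $c$. A convex function whose two directional derivatives at $x_0$ are positive has $x_0$ as its only minimizer. Thus, for all $n$ beyond a nonrandom threshold,
$$\max_\pm|\Delta_n(D^\pm)|\le c/2\quad\Longrightarrow\quad\operatorname{argmin}F_n=\{x_0\}. \tag{11}$$

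**Theorem 2.** *For a rate $a$ and a tail bound $H$, the following are equivalent.*

(i) *Condition (1) holds.*

(ii) *For every stationary $\xi$ with $\alpha\le a$, and all observations with $\sup_iP(|Z_i|>z)\le H(z)$ for $z\ge1$, one has $\Delta_n(Z)\to0$ almost surely.*

(iii) *In every sharp problem with $\alpha\le a$ and $\sup_iP(|D_i^\pm|>z)\le H(z)$ for $z\ge1$, one has $n_0<\infty$ almost surely.*

*If (1) fails, the class in (iii) contains a problem with $X=[-1,1]$, $x_0=0$, a compact metric noise space and a continuous $h$, in which almost surely $\operatorname{argmin}F_n=\{1\}$ for infinitely many $n$.*

*Proof.* Theorem 1 and (11) give (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). It remains to prove the last assertion. Steps 1–3 below apply to any rate and will be used again.

*Step 1: distributing the rate among scales.* Let $(A_k)_{k\ge0}$ be the greatest convex minorant of the sequence $a(2^{k+1})$, and put $q_k=A_k-A_{k+1}$. Since $0\le A_k\to0$, the numbers $q_k\in[0,1]$ are nonincreasing and
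$$\sum_{j\ge k}q_j=A_k\le a(2^{k+1}). \tag{12}$$
The affine function $k\mapsto\Psi(u)-(k+1)u$ is a minorant of $a(2^{k+1})$, and hence of $A_k$. For $u>0$, let $l$ be the number of indices with $q_k>u$. Then
$$\sum_{k\ge0}\min(q_k,u)=lu+A_l\ge\Psi(u)-u. \tag{13}$$
The outer inequality also holds for $u=0$.

*Step 2: the noise.* Fix numbers $0\le\lambda_{k,r}\le q_k$ for integers $k,r\ge0$. Let $\Pi_k$ be independent Poisson processes on $\mathbb R\times[0,q_k]$, of constant intensity $2^{-k-2}$. Let $\Pi_{k,r}$ be the set of first coordinates of the points of $\Pi_k$ in $\mathbb R\times[0,\lambda_{k,r}]$. Put
$$\xi_{k,r}(t)=\big(1-2^{-k}\operatorname{dist}(t,\Pi_{k,r})\big)^+,$$
with the value $0$ if $\Pi_{k,r}$ is empty. The process $\xi(t)=(\xi_{k,r}(t))_{k,r}$ is stationary and has continuous trajectories in the Hilbert cube. Also $P(\xi_{k,r}(t)>0)\le\lambda_{k,r}$. Set $\xi_i=\xi(i)$.

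The past $\{\xi(t),t\le0\}$ uses only the points of $\Pi_k$ with first coordinate below $2^k$. The future $\{\xi(t),t\ge n\}$ uses only those with first coordinate above $n-2^k$. These regions overlap only when $2^{k+1}>n$. By (12), the expected number of points in all the overlaps is at most
$$\frac12\sum_{k:\,2^{k+1}>n}q_k\le\frac{a(n)}2.$$
Recompute the future after resampling the overlaps independently. The result has the same law and is independent of the past. It differs from the true future with probability at most $a(n)$. Hence $\alpha(n)\le a(n)$, and the same bound holds for the coefficient of absolute regularity.

*Step 3: the criterion.* For $s\ge0$, let $\chi_s:\mathbb R\to[0,1]$ be continuous, equal to $0$ outside $(8\cdot2^s,16\cdot2^s)$ and equal to $1$ on $[9\cdot2^s,15\cdot2^s]$. For $x\in[-1,1]$ define
$$G(t,y)=\sum_{s\ge0}\chi_s(t)\max_{k+r=s}2^ry_{k,r},\qquad h(t,x,y)=\frac{|x|}{64}-\frac x2\,G(t,y).$$
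The function $h$ is continuous, and convex in $x$. Write $G_t=G(t,\xi(t))$. Then $|D_i^\pm|\le\max(1/32,G_i)$, and $G_t=0$ for $t<8$. For $8\cdot2^s\le t<16\cdot2^s$ and $z\ge0$,
$$P(G_t>z)\le\sum_{r\le s:\ 2^r>z}\lambda_{s-r,r}. \tag{14}$$
If $EG_t\to0$, the problem is sharp, with $F(x)=|x|/64$.

For $s=k+r$, let $\Omega_{k,r}$ be the event that $\Pi_k$ has a point in $[10\cdot2^s,14\cdot2^s]\times[0,\lambda_{k,r}]$. These events are independent, because for fixed $k$ the rectangles are disjoint. Moreover,
$$P(\Omega_{k,r})=1-\exp(-2^r\lambda_{k,r}). \tag{15}$$

On $\Omega_{k,r}$ there is $\tau\in[10\cdot2^s,14\cdot2^s]$ such that $G_t\ge2^r(1-2^{-k}|t-\tau|)^+$ for all $t$. The integral of the right-hand side and its sum over the integers both equal $2^s$. So for $n=2^{s+4}$ we have $n^{-1}\sum_{i\le n}G_i\ge1/16$, and $F_n$ is strictly decreasing. Thus
$$\operatorname{argmin}F_{2^{k+r+4}}=\{1\}\quad\text{on }\Omega_{k,r}. \tag{16}$$
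If $\sum_{k,r}2^r\lambda_{k,r}=\infty$, the second Borel–Cantelli lemma shows that almost surely $\operatorname{argmin}F_n=\{1\}$ infinitely often.

*Step 4: the parameters.* Suppose that (1) fails. Put $d_r=H_r-H_{r+1}$ and $\lambda_{k,r}=\min(q_k,d_r)$.

By (14), $P(|D_i^\pm|>z)\le P(G_i>z)\le H(z)$ for $z\ge1$. Also, for $t$ and $s$ as in (14),
$$EG_t\le\sum_{r\le s}2^r\min(q_{s-r},d_r).$$
This tends to zero by dominated convergence, since $\sum_r2^rH_r<\infty$.

Finally, $\min(q_k,H_r)\le\sum_{j\ge r}\lambda_{k,j}$. Multiply by $2^r$, sum, and use (13) and (8):
$$2\sum_{k,r}2^r\lambda_{k,r}\ge\sum_r2^r\sum_k\min(q_k,H_r)\ge\sum_r2^r\big(\Psi(H_r)-H_r\big)=\infty.\qquad\square$$

**Theorem 3.** *Let $1<p<\infty$, and let $a$ be a rate. Theorem 2 remains true when the tail conditions are replaced by $\sup_iE|Z_i|^p<\infty$ and $\sup_iE|D_i^\pm|^p<\infty$, and (1) is replaced by*
$$\sum_{n\ge2}\frac1n\Big(\frac{a(n)}{\ln n}\Big)^{1-1/p}<\infty. \tag{17}$$

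*Proof.* Since $\kappa(u)=1+\#\{k\ge1:a(2^k)/k>u\}$, we have
$$\int_1^\infty z^{-p}\kappa(z^{-p})\,dz=\frac1{p-1}\Big[1+\sum_{k\ge1}\Big(\frac{a(2^k)}k\Big)^{1-1/p}\Big].$$
By (8), (9) and Cauchy's condensation test, (17) is equivalent to (1) with $H(z)=z^{-p}$. Sufficiency now follows from Markov's inequality after scaling.

Suppose that (17) fails. By (13),
$$\frac p{p-1}\sum_kq_k^{1-1/p}=\sum_k\int_0^\infty\min(q_k,z^{-p})\,dz\ge\int_1^\infty\big(\Psi(z^{-p})-z^{-p}\big)\,dz=\infty.$$
In particular all $q_k$ are positive. In Steps 2–3 choose
$$r(k)=\lfloor p^{-1}\log_2(1/q_k)\rfloor,\qquad\lambda_{k,r}=q_k\,1\{r=r(k)\}. \tag{18}$$

The sequence $k+r(k)$ is strictly increasing, so each $s$ equals $k+r(k)$ for at most one $k$. If there is no such $k$, then $G_t=0$ almost surely on the $s$-th time interval. Otherwise (14) gives $G_t\le2^{r(k)}$ almost surely and $P(G_t>0)\le q_k$ there.

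Hence $EG_t^p\le1$ and $EG_t\le q_k^{1-1/p}\to0$. On the other hand,
$$\sum_{k,r}2^r\lambda_{k,r}\ge\frac12\sum_kq_k^{1-1/p}=\infty.\qquad\square$$

In this example each individual $D_i^\pm$ is bounded, and $\sup_iE\max_x|h(i,x,\xi_i)|<\infty$. For $p=2$ it therefore satisfies every assumption of [2, Theorem 2] except the mixing rate.

**Theorem 4.** *Let $1<p\le\infty$ and $a(n)=(1+\ln n)^{-\theta}$, where*
$$\nu=\theta-\frac{1+\theta}p>0.$$
*In every sharp problem with $\alpha\le a$ and $\sup_i\|D_i^\pm\|_p<\infty$,*
$$P(n_0\ge n)=O\big((\ln n)^{-\nu}\big).$$
*For some problem of this class, $\liminf_n(\ln n)^\nu P(n_0\ge n)>0$.*

*Proof.* Scale $h$ so that $\|D_i^\pm\|_p\le1$, and put $\delta=\min(1,c/2)$. By (11), the upper bound will follow from
$$P\Big\{\sup_{n\ge2^S}|\Delta_n(D^\pm)|>\delta\Big\}=O(S^{-\nu}).$$
We have $e_S=O(S^{-\theta})$, so Lemma 4 settles the case $p=\infty$.

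For $p<\infty$, apply Lemma 5 with $H(z)=z^{-p}$, a fixed admissible $K$, and
$$k_r=\lceil\max(S/2,\,2^{\gamma r})\rceil,\qquad\gamma=\frac p{1+\theta}.$$
If $2^{\gamma r}\le S/2$ and $S$ is large, then $S-r-k_r\ge S/4$. These indices contribute at most
$$CS^{1/\gamma}\big(S^{-\theta}+S2^{-S/16}\big)=O(S^{-\nu})$$
to $Q$. Every other index contributes at most $C2^{r(1-\theta\gamma)}=C2^{-\gamma\nu r}$, and these contributions also sum to $O(S^{-\nu})$. Now use (6).

For the lower bound take the example (18), with $r(k)=0$ if $p=\infty$. As before, it is sharp and satisfies the moment condition. The sequence $a(2^{k+1})$ is convex, so $q_k\asymp k^{-1-\theta}$. By (15), (16) and independence,
$$P(n_0\ge2^S)\ge1-\exp\Big(-\frac12\sum_{k\ge S}q_k^{1-1/p}\Big)\ge c_1S^{-\nu}$$
for some $c_1>0$ and all large $S$. $\square$

## 3. STOCHASTIC PROGRAMMING PROBLEM IN CONTINUOUS TIME

Let $\xi(t)$, $t\in\mathbb R$, be strictly stationary, with continuous trajectories in a metric space. Let $h(t,x,y)$ be continuous, and convex in $x$. Put
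$$F_T(x)=\frac1T\int_0^Th(t,x,\xi(t))\,dt,\qquad x\in X.$$
Define $\alpha(n)$ using $\sigma(\xi(t),t\le0)$ and $\sigma(\xi(t),t\ge n)$. Define the derivatives $D^\pm(t)$ and sharpness as in Section 2, with integrals in place of sums.

**Theorem 5.** *Let $1<p<\infty$, and let $a$ be a rate. Condition (17) holds if and only if, in every sharp problem with $\alpha\le a$ and $\sup_{t\ge0}E|D^\pm(t)|^p<\infty$, almost surely $\operatorname{argmin}F_T=\{x_0\}$ for all large $T$. For sharp problems with uniformly bounded derivatives, this conclusion holds whenever $\alpha(n)\to0$.*

*Proof.* The segments $\zeta_i=\{\xi(i-1+t),\ 0\le t\le1\}$ form a stationary sequence. Its mixing coefficients are at most $a(n-1)$ for $n\ge2$, and this shift does not affect (17).

The variables $Z_i^\pm=\int_{i-1}^iD^\pm(t)\,dt$ are observations of $\zeta$. Their $p$-th moments are uniformly bounded by Jensen's inequality. Theorem 3, or Theorem 1 in the bounded case, gives $\Delta_n(Z^\pm)\to0$ almost surely. Moreover,
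$$\sum_ii^{-p}E\Big(\int_{i-1}^i|D^\pm(t)|\,dt\Big)^p<\infty,$$
so the last incomplete segment almost surely contributes $o(T)$ to the integral.

By monotone convergence, the directional derivatives of $F_T$ at $x_0$ equal $T^{-1}\int_0^TD^\pm(t)\,dt$. Both are therefore eventually positive, which proves sufficiency.

If (17) fails, use the example (18). Its mixing bound and (14) were proved in continuous time, and the argument for (16) covers integrals as well as sums. $\square$

## FINAL CONCLUSIONS

Under the second-moment assumption of [2, Theorem 2], the polynomial mixing rate can be replaced by
$$\sum_{n\ge2}\frac1n\sqrt{\frac{a(n)}{\ln n}}<\infty,$$
and the higher moments can be dropped. No further weakening of the rate is possible. Whenever the series diverges, even consistency fails in some problem with absolutely regular noise. In particular, the rate $(1+\ln n)^{-1-\varepsilon}$ is sufficient for every $\varepsilon>0$, and $(1+\ln n)^{-1}$ is not.

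The argument uses the order of the time axis. The random fields and the hypermixing estimates considered in [2] are not treated here.
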